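# THE TWO LIMITS OF MANN'S TYPE ITERATION FOR ACCRETIVE OPERATORS IN $L^p$ SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Kamimura and Takahashi attached two limits to Mann's type iteration for an accretive operator with a zero and a range condition: the weak limit $v$ of the iterates, and the strong limit $w$ of their metric projections onto the zero set. In this paper, we determine how far apart these limits can be in $L^p[0,1]$, where $1<p<\infty$ and $p\ne2$. For any parameters allowed in their weak convergence theorem, a pair $v,w$ arises from some operator and some initial point at distance $\varrho>0$ from the zero set if and only if $\|v-w\|<\kappa_p\varrho$, where $\kappa_p\in(0,1)$ is explicit. The operator can be taken m-accretive. On bounded sets, $w$ is a Hölder continuous function of the initial point with exponent $\min\{p/2,2/p\}$, and in general with no larger exponent.

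## 1. INTRODUCTION

Let $E$ be a uniformly convex real Banach space and let $A\subset E\times E$ be an accretive operator with resolvents $J_r=(I+rA)^{-1}$. Suppose that $F=A^{-1}0$ is nonempty and that a closed convex set $C$ satisfies

$$\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA).\tag{1.1}$$

Kamimura and Takahashi [15] studied the scheme $x_0=x\in C$,

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\quad n=0,1,2,\dots,\tag{1.2}$$

where $\{\alpha_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$ satisfy

$$\limsup_{n\to\infty}\alpha_n<1,\qquad\liminf_{n\to\infty}r_n>0.\tag{1.3}$$

Their Theorem 7 says that $\{x_n\}$ converges weakly to a zero $v$ if the norm is Fréchet differentiable or $E$ satisfies Opial's condition. Their Proposition 8 says that $\{Px_n\}$ converges strongly to a zero $w$, where $P$ is the metric projection onto $F$. In Hilbert spaces these statements merge into one, with $v=w$ [16], and the same is true under Opial's condition. No relation between $v$ and $w$ is given in [15] for Fréchet differentiable norms. We ask what the best possible relation is.

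Opial [20] showed that in $L^p$, $p\neq2$, the weak limit of a sequence need not minimize the asymptotic distance to that sequence. His sequence, however, is not produced by (1.2). An orbit of (1.2) with $v\ne w$ must in particular fail to converge strongly. Iterations and flows which converge only weakly have been constructed by Genel and Lindenstrauss [10], Baillon [2], Güler [11], Hundal [12] and, recently, Bauschke and Tung [3]. These examples are in Hilbert spaces, where the two limits agree. See also Krengel and Lin [18] for Cesàro means of order preserving mappings. We know of no earlier orbit of (1.2) with $v\ne w$.

In this paper, we answer the question in $L^p$. For $1<p<\infty$ and $q=p/(p-1)$, put

$$\kappa_p=\max_{\tau>0}\frac{|\tau^{p-1}-\tau^{q-1}|}{(1+\tau^p)^{1/q}(1+\tau^q)^{1/p}},\qquad\theta_p=\min\Big\{\frac p2,\frac2p\Big\}.\tag{1.4}$$

Let $p\neq2$ and fix parameters satisfying (1.3). Our main result, Theorem 9, states that two points $v,w\in L^p[0,1]$ are the two limits of some orbit starting at distance $\varrho>0$ from $F$ if and only if

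$$\|v-w\|<\kappa_p\varrho .$$

For instance, $\kappa_4=(4/27)^{1/4}=0.620\ldots$, and $\kappa_p\to1$ as $p\to1$ or $p\to\infty$. We also find the best constant comparing $\lim\|x_n-v\|$ with $\lim\|x_n-w\|$. Further, while $v$ is always a nonexpansive function of $x$, the best Hölder exponent for $w$ on bounded sets is $\theta_p<1$.

The upper estimates need only (1.1) and (1.3). Their optimality follows from one m-accretive operator whose zero set is a line. This operator is independent of $p$ and depends on the parameters only through a prescribed bound on the growth of $\{r_n\}$. It also shows that, among uniformly convex rearrangement invariant spaces on $[0,1]$ with Fréchet differentiable norm, the two limits always agree only in the Hilbert case.

## 2. PRELIMINARIES

All spaces are real, and $\mathbb N=\{0,1,2,\dots\}$. We write $\delta$ for the modulus of convexity of $E$ and $J$ for its duality mapping. If the norm is Fréchet differentiable, then $J$ is the derivative of $\frac12\|\cdot\|^2$ and is norm to norm continuous. In that case the metric projection onto the closed convex set $F$ satisfies

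$$\langle u-Px,J(x-Px)\rangle\le0\quad(x\in E,\ u\in F).\tag{2.1}$$

In $L^p$ we have $Jf=\|f\|^{2-p}\psi(f)$ for $f\neq0$, where $\psi(s)=|s|^{p-1}\operatorname{sgn}s$.

If $T:E\to E$ is nonexpansive, then $A=I-T$ is m-accretive and (1.1) holds with $C=E$. The point $J_rx$ is then the unique fixed point of the strict contraction $y\mapsto(x+rTy)/(1+r)$.

Our starting point is the following result.

**Theorem 1** (Kamimura and Takahashi [15, Theorem 7 and Proposition 8]). *Let $E$ be uniformly convex with a Fréchet differentiable norm and let $A$ be accretive with $F=A^{-1}0\ne\emptyset$. Assume (1.1) and (1.3). Then, for each $x\in C$, the sequence (1.2) converges weakly to a point $v(x)\in F$, and $\{Px_n\}$ converges strongly to a point $w(x)\in F$.*

Each step of (1.2) is nonexpansive and fixes $F$. Hence the orbits $\{x_n\}$ and $\{y_n\}$ of $x,y\in C$ satisfy

$$\|x_n-y_n\|\le\|x-y\|,\qquad\operatorname{dist}(x_{n+1},F)\le\operatorname{dist}(x_n,F),\tag{2.2}$$

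and $\lim_n\|x_n-u\|$ exists for every $u\in F$. By weak lower semicontinuity of the norm, $v$ is nonexpansive. Since $Px_n\to w(x)$, we have

$$a(x):=\lim_{n}\operatorname{dist}(x_n,F)=\lim_n\|x_n-w(x)\|=\min_{u\in F}\lim_n\|x_n-u\|.\tag{2.3}$$

Opial's condition says that $\liminf_n\|x_n-u\|$ has its only minimum at the weak limit. So it gives $v(x)=w(x)$. It holds in Hilbert spaces and in $\ell^p$ [20].

We denote expectation by $\mathbb E$. On every probability space,

$$\|Z-\mathbb EZ\|_p\le C_p\|Z\|_p,\quad C_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{q-1}+(1-t)^{q-1}\big)^{1/q},\tag{2.4}$$

and the constant $C_p\ge1$ is best possible on $[0,1]$. This is due to Franchetti [9]; see also [19, 21].

Let $X$ be a uniformly convex rearrangement invariant space on a nonatomic standard probability space, normalized by $\|1\|=1$. The spaces $L^p$, $1<p<\infty$, are examples. We use two standard facts [5, Chapters 1 and 2].

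- **(R1)** The inclusions $L^\infty\subset X\subset L^1$ are continuous, and $L^\infty$ is dense in $X$. A uniformly bounded sequence which tends to $0$ in $L^2$ tends to $0$ in $X$.
- **(R2)** If $f,g\in L^\infty$ and $\mathbb E\Phi(f)\le\mathbb E\Phi(g)$ for all convex $\Phi:\mathbb R\to[0,\infty)$, then $\|f\|_X\le\|g\|_X$.

## 3. UPPER ESTIMATES

In this section, we bound the distance between the two limits. Let $\kappa(E)$ be the least $\kappa\ge0$ such that

$$\langle y,Jz\rangle\le\kappa\|y\|\|z\|\quad\text{whenever}\quad\langle z,Jy\rangle=0.$$

This number measures the asymmetry of Birkhoff orthogonality; compare Chmieliński and Wójcik [8].

**Theorem 2.** *Under the assumptions of Theorem 1, we have $\kappa(E)\le1-2\delta(1)<1$ and*

$$\|v(x)-w(x)\|\le\kappa(E)\,a(x)\quad(x\in C).$$

*Moreover, $a(x)<\operatorname{dist}(x,F)$ for $x\in C\setminus F$.*

*Proof.* If $\|y\|=\|z\|=1$ and $\langle z,Jy\rangle=0$, then $\|y-z\|\ge\langle y-z,Jy\rangle=1$. Hence $\langle y,Jz\rangle\le\|y+z\|-1\le1-2\delta(1)$.

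Next we show that

$$\langle z,Jy\rangle\le0\quad\text{implies}\quad\langle y,Jz\rangle\le\kappa(E)\|y\|\|z\|.\tag{3.1}$$

We may assume $z\ne0$. The convex function $t\mapsto\|y-tz\|^2$ has a nonnegative derivative at $0$, so it attains its minimum at some $t\le0$. The vector $y'=y-tz$ satisfies $\langle z,Jy'\rangle=0$ and $\|y'\|\le\|y\|$. Thus

$$\langle y,Jz\rangle=\langle y',Jz\rangle+t\|z\|^2\le\kappa(E)\|y\|\|z\|.$$

Put $z=v(x)-w(x)$ and $z_n=v(x)-Px_n$. By (2.1) and (3.1),

$$\langle x_n-Px_n,Jz_n\rangle\le\kappa(E)\|x_n-Px_n\|\|z_n\|.$$

Here $x_n-Px_n\rightharpoonup z$, $z_n\to z$ and $Jz_n\to Jz$. Passing to the limit, we obtain $\|z\|^2\le\kappa(E)a(x)\|z\|$.

Finally, let $x\notin F$, let $u=Px$ and let $n$ be the first index with $\alpha_n<1$. Then $x_n=x$, the point $y=J_{r_n}x$ differs from $x$, and $\|y-u\|\le\|x-u\|$. Accretivity and strict convexity give

$$\|y-u\|\le\Big\|y-u+\frac{x-y}2\Big\|=\Big\|\frac{x+y}2-u\Big\|<\|x-u\|.$$

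Therefore $a(x)\le\|x_{n+1}-u\|<\operatorname{dist}(x,F)$. $\square$

To evaluate the constant in $L^p$, we reduce to two-valued random variables, as Móri [19] did for (2.4).

**Lemma 3.** *Let $1<p<\infty$. If a random variable $Z\in L^p$ satisfies $\mathbb E\psi(Z)=0$, then $|\mathbb EZ|\le\kappa_p\|Z\|_p$. Equality holds for some nonconstant two-valued $Z$ with $\mathbb E\psi(Z)=0$.*

*Proof.* For $s,t>0$, let $\nu_{s,t}$ be the probability measure on $\{s,-t\}$ with masses proportional to $\psi(t)$ and $\psi(s)$, respectively. Then $\int\psi\,d\nu_{s,t}=0$. If $s=1$ and $t=\tau^q$, its mean and its $p$-th absolute moment are

$$\frac{\tau^p-\tau^q}{1+\tau^p}\quad\text{and}\quad\frac{\tau^p(1+\tau^q)}{1+\tau^p}.$$

So the ratio of the absolute mean to the $L^p$ norm is the quotient in (1.4). This quotient tends to $0$ as $\tau\to0$ and as $\tau\to\infty$, so its maximum is attained. By homogeneity, the inequality holds for every $\nu_{s,t}$, with equality for one of them.

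Now let $Z\ne0$ be general, and let $\nu$ and $\check\nu$ be the laws of $Z$ and $-Z$. With $m=\mathbb E\psi(Z)^+=\mathbb E\psi(Z)^->0$, we have

$$\nu=\nu(\{0\})\delta_0+\frac1m\iint_{s,t>0}\big(\psi(s)+\psi(t)\big)\,\nu_{s,t}\;d\nu(s)\,d\check\nu(t),$$

where $\delta_0$ is the unit mass at $0$. Thus $\nu$ is a mixture of probability measures satisfying the inequality. The concavity of $t\mapsto t^{1/p}$ gives it for $\nu$. $\square$

Note that $\kappa_p=\kappa_q<1$, and that $\kappa_p=0$ only for $p=2$. For fixed $t>1$, the ratio belonging to $\nu_{1,t}$ tends to $1$ as $p\to\infty$. For $p=4$, its fourth power is $y^2/(1+y)^3$ with $y=(t-1)^2/t$. These observations give the values stated in Section 1.

**Theorem 4.** *Let $E=L^p(\mu)$, $1<p<\infty$, and let the assumptions of Theorem 1 hold. Then, for $x,y\in C$,*

$$\|v(x)-w(x)\|\le\kappa_p\,a(x),\tag{3.2}$$

$$\lim_n\|x_n-v(x)\|\le C_p\,a(x),\tag{3.3}$$

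$$\|w(x)-w(y)\|\le K_p\,L^{1-\theta_p}\|x-y\|^{\theta_p},\tag{3.4}$$

*where $L=\max\{\operatorname{dist}(x,F),\operatorname{dist}(y,F),\|x-y\|\}$ and $K_p$ depends only on $p$.*

*Proof.* Fix a unit vector $z$. Given $f\in E$, regard $Z=f/z$ as a random variable on $\{z\ne0\}$ under the probability measure $|z|^pd\mu$. Then

$$\mathbb E|Z|^p=\int_{\{z\ne0\}}|f|^pd\mu,\qquad\mathbb EZ=\langle f,Jz\rangle,\qquad\mathbb E\psi(Z)=\int z\,\psi(f)\,d\mu .$$

Lemma 3 now shows that $\kappa(E)\le\kappa_p$, so (3.2) follows from Theorem 2.

Applying (2.4) on $\{z\ne0\}$ and using $C_p\ge1$ on the complement, we also get

$$\|f-\langle f,Jz\rangle z\|\le C_p\|f\|.$$

Choose $z$ with $v(x)-w(x)=\|v(x)-w(x)\|z$, and put $f=x_n-w(x)$. Then $\langle f,Jz\rangle z\to v(x)-w(x)$ as $n\to\infty$. This proves (3.3).

The estimate (3.4) is inherited from the known modulus of continuity of $P$ (see Björnestål [6]); we include the argument. The signs $\lesssim$ and $\asymp$ allow constants depending only on $p$. Put

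$$f=x_n-Px_n,\quad g=y_n-Py_n,\quad h=x_n-y_n,\quad m=|f|+|g|,\quad G=\psi(f)-\psi(g).$$

By (2.2), $\|m\|\le2L$ and $\|h\|\le\|x-y\|$. On $\{m>0\}$, the function $G$ has the sign of $f-g$ and $|G|\asymp m^{p-2}|f-g|$. By (2.1), $\int G\,(Px_n-Py_n)\,d\mu\ge0$. Hence

$$S:=\int_{\{m>0\}}m^{p-2}|f-g|^2d\mu\lesssim\int|G||h|\,d\mu .$$

If $p\ge2$, the Cauchy–Schwarz and Hölder inequalities give

$$\|f-g\|^p\le S\lesssim\int m^{p-2}h^2d\mu\lesssim L^{p-2}\|h\|^2.$$

If $p<2$, then $|G|\lesssim|f-g|^{p-1}$, so $|G|^q\lesssim|G||f-g|$. Thus $S\lesssim S^{1/q}\|h\|$, that is, $S\lesssim\|h\|^p$. Hölder's inequality then gives

$$\|f-g\|^2\le S\|m\|^{2-p}\lesssim L^{2-p}\|h\|^p.$$

In both cases,

$$\|Px_n-Py_n\|\le\|h\|+\|f-g\|\lesssim L^{1-\theta_p}\|x-y\|^{\theta_p}.$$

Letting $n\to\infty$, we obtain (3.4). $\square$

## 4. AN OPERATOR ON GAUSSIAN SPACE

In this section, we construct an operator for which (1.2) almost preserves the distribution of suitable initial points. Its weak limit will then be near the mean of that distribution, while $Px_n$ stays near the best constant approximation.

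We turn a vector slowly through infinitely many coordinate planes, as in Baillon [2] and Hundal [12]. We transfer this motion to $L^p$ by means of cones of monotone functions. For linear subspaces, the corresponding transfer is the classical second quantization [13]. Iterated conditional expectations have been used for other counterexamples in [1, 17].

Let $\Omega=\mathbb R^{\mathbb N}$ carry the standard Gaussian product measure $\gamma$. Write $\omega=(\omega_k)$ and let $e_k$ be the unit coordinate vectors. For finitely supported $b$, put $b\cdot\omega=\sum_kb_k\omega_k$. Translation by such a $b$ preserves null sets.

Put $m_k=2^{k+1}$ and $\vartheta_k=\pi/(2m_k)$. List the unit vectors

$$\cos(i\vartheta_k)e_k+\sin(i\vartheta_k)e_{k+1}\qquad(k\in\mathbb N,\ 0\le i<m_k)$$

as $\xi_0,\xi_1,\dots$, in the lexicographic order of $(k,i)$. Then $\xi_{j_k}=e_k$ for $j_k=2^{k+1}-2$. The numbers $\lambda_j=\xi_j\cdot\xi_{j+1}\in(0,1)$ satisfy

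$$\prod_{j\ge j_k}\lambda_j=\prod_{l\ge k}(\cos\vartheta_l)^{m_l}\ge1-\sum_{l\ge k}\frac{m_l\vartheta_l^2}2=1-\frac{\pi^2}{2^{k+3}}.\tag{4.1}$$

Let $B_j$ be the cone of finitely supported $b$ such that $b\cdot\xi_i\le0$ for all $i\ge j$, and put

$$M_j=\{f\in L^2(\gamma):f(\cdot+b)\le f\ \text{a.e. for each }b\in B_j\}.$$

The $M_j$ form a decreasing sequence of convex cones containing the constants. They are closed, as is seen by passing to a.e. convergent subsequences. Let $R_j$ be the metric projection of $L^2(\gamma)$ onto $M_j$. Since $M_j$ is a cone invariant under the addition of constants,

$$R_j(tf+c)=tR_jf+c,\qquad\mathbb ER_jf=\mathbb Ef\qquad(t>0,\ c\in\mathbb R).\tag{4.2}$$

We need two lemmas. The first is a standard property of isotonic projections; compare [4, 7].

**Lemma 5.** *The mapping $R_j$ extends to a nonexpansive mapping of $L^1(\gamma)$ satisfying (4.2). The extension is a nonexpansive mapping of $X$ into itself whenever $X$ is $L^\infty(\gamma)$ or a uniformly convex rearrangement invariant space on $(\Omega,\gamma)$.*

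*Proof.* Let $f,g\in L^2$, $\bar f=R_jf$ and $\bar g=R_jg$. Let $\chi:\mathbb R\to\mathbb R$ be nondecreasing and $1$-Lipschitz. Both $s-\chi(s-t)$ and $t+\chi(s-t)$ are nondecreasing in each variable. Hence $\bar f-\chi(\bar f-\bar g)$ and $\bar g+\chi(\bar f-\bar g)$ belong to $M_j$. Testing the variational inequalities of the two projections with these functions and adding, we get

$$\mathbb E\big[\big((f-g)-(\bar f-\bar g)\big)\chi(\bar f-\bar g)\big]\ge0.$$

Consequently $\mathbb E\Phi(\bar f-\bar g)\le\mathbb E\Phi(f-g)$ for every convex $\Phi\ge0$ with a Lipschitz derivative. Every convex $\Phi:\mathbb R\to[0,\infty)$ is an increasing limit of such functions, so the inequality holds for it as well. Thus $R_j$ is nonexpansive for the $L^1$ and $L^\infty$ norms. The remaining assertions follow from (R2) and the density of $L^\infty$. $\square$

For bounded measurable $g:\mathbb R\to\mathbb R$ and $0\le\lambda\le1$, put

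$$U_\lambda g(s)=\mathbb E\,g\big(\lambda s+\sqrt{1-\lambda^2}\,N\big),$$

where $N$ is a standard normal variable. These are the Mehler operators. They preserve boundedness and monotonicity, $U_\lambda U_{\lambda'}=U_{\lambda\lambda'}$, and $U_\lambda g\to g$ in Gaussian $L^2$ as $\lambda\to1$; see [13].

**Lemma 6.** *If $g$ is bounded and nondecreasing, then $g(\xi_j\cdot\omega)\in M_j$ and*

$$R_{j+1}\big[g(\xi_j\cdot\omega)\big]=(U_{\lambda_j}g)(\xi_{j+1}\cdot\omega).$$

*Proof.* The first assertion follows from the definition of $B_j$. Denote $g(\xi_j\cdot\omega)$ by $f$ and the right-hand side by $h$. Then $h\in M_{j+1}$.

Let $j_k\le j<j_{k+1}$, so that $\xi_{j+1}=\cos\phi\,e_k+\sin\phi\,e_{k+1}$ for some $0<\phi\le\pi/2$. We have

$$\xi_j=\lambda_j\xi_{j+1}+\sqrt{1-\lambda_j^2}\;b,\qquad b=\sin\phi\,e_k-\cos\phi\,e_{k+1}.$$

We claim that $b\in B_{j+1}$. Let $i\ge j+1$. If $\xi_i=\cos\phi'e_k+\sin\phi'e_{k+1}$ with $\phi\le\phi'\le\pi/2$, then $b\cdot\xi_i=\sin(\phi-\phi')\le0$. Otherwise the $k$-th coordinate of $\xi_i$ is zero and the next one is nonnegative, so again $b\cdot\xi_i\le0$.

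Write $\omega=\omega'+sb$ with $s=b\cdot\omega$. Then $s$ is standard normal and independent of $\omega'$, and $\xi_{j+1}\cdot\omega=\xi_{j+1}\cdot\omega'$. Hence $f$ is nondecreasing in $s$ and $\mathbb E[f\mid\omega']=h$. In particular,

$$\mathbb E[(f-h)h]=0.$$

Let $u\in M_{j+1}$. Since $tb\in B_{j+1}$ for all $t>0$, Fubini's theorem shows that $u(\omega'+s'b)\le u(\omega'+sb)$ for almost all $(\omega',s,s')$ with $s'>s$. Taking for $s'$ an independent standard normal variable, we obtain

$$2\,\mathbb E[(f-h)u]=\mathbb E\Big[\big(f(\omega'+sb)-f(\omega'+s'b)\big)\big(u(\omega'+sb)-u(\omega'+s'b)\big)\Big]\le0.$$

These two relations characterize $h$ as the projection of $f$ onto the cone $M_{j+1}$. $\square$

We are now ready to construct the operator.

**Theorem 7.** *Let $\{\bar r_n\}\subset(0,\infty)$. There is a mapping $T$ of $L^1(\gamma)$ into itself with the following properties. Here $X$ is any uniformly convex rearrangement invariant space on $(\Omega,\gamma)$ with a Fréchet differentiable norm and $\|1\|=1$.*

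*(a) $T$ is a nonexpansive mapping of $X$ into itself, its fixed points in $X$ are the constants, and $T(tf+c)=tTf+c$ for $t>0$ and $c\in\mathbb R$.*

*(b) Let $A=I-T$ on $X$. Assume (1.3) and $\sup_nr_n/\bar r_n<\infty$. Let $g:\mathbb R\to\mathbb R$ be bounded and nondecreasing, put $Z=g(\omega_0)$, and let $\{x^k_n\}$ be the sequence (1.2) starting from $x^k=g(\omega_k)$. Then*

$$v(x^k)=\mathbb EZ\ \ (k\in\mathbb N),\qquad\lim_{k\to\infty}w(x^k)=PZ,$$

*and*

$$\lim_{k\to\infty}\ \sup_{n\in\mathbb N,\,c\in\mathbb R}\big|\,\|x^k_n-c\|_X-\|Z-c\|_X\big|=0.\tag{4.3}$$

*Proof.* Put $N_0=0$ and $\varepsilon_1=1/2$. Given $N_{j-1}$ and $\varepsilon_j$, choose first an integer $N_j>N_{j-1}$ and then $\varepsilon_{j+1}\in(0,\varepsilon_j/2]$ such that

$$\Big(1-\frac{\varepsilon_j}{j(j+1)}\Big)^{N_j-N_{j-1}}\le2^{-j},\qquad j\,\varepsilon_{j+1}\sum_{n<N_j}\bar r_n\le2^{-j}.\tag{4.4}$$

Define

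$$A=\sum_{j\ge1}\varepsilon_j(I-R_j),\qquad T=I-A.$$

Since $\sum_j\varepsilon_j\le1$, the mapping $T$ is a convex combination of $I$ and the $R_j$. By Lemma 5, it is nonexpansive on $L^1$, $L^2$, $L^\infty$ and $X$, and it satisfies (4.2).

Let $f\in X$ with $Af=0$. Then $f$ is a convex combination, with positive weights, of the functions $R_jf$, and $\|R_jf\|_X\le\|f\|_X$. Strict convexity gives $R_jf=f$ for all $j\ge1$. So $f$ is an $L^1$ limit of elements of $M_j$, and $f(\cdot+b)\le f$ a.e. for $b\in B_j$. Every finitely supported $b$ belongs to $B_j$ for large $j$, and so does $-b$. Hence $f$ is invariant under all these translations. Then $\mathbb E[f\mid\omega_0,\dots,\omega_k]$ is a translation invariant function on $\mathbb R^{k+1}$, and is therefore constant. By martingale convergence, $f$ is constant. This proves (a).

Next we prove (b). The resolvents of $A$ in $L^2$, $L^\infty$ and $X$ are restrictions of the resolvent in $L^1$. So $x_n^k$ does not depend on the space, and $\|x^k_n\|_\infty\le\sup|g|$. Since $\mathbb EAf=0$ for all $f$, we have $\mathbb Ex^k_n=\mathbb EZ$. The weak limit is a constant, so $v(x^k)=\mathbb EZ$.

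For all sufficiently large $j$, we have $r_n\le j\bar r_n$ for every $n$, and we have $\alpha_n\le1-1/j$ and $r_n\ge1/j$ for every $n\ge N_{j-1}$. For such $j$, (4.4) gives

$$\prod_{n=N_{j-1}}^{N_j-1}\Big(\alpha_n+\frac{1-\alpha_n}{1+r_n\varepsilon_j}\Big)\le2^{-j},\qquad\varepsilon_{j+1}\sum_{n<N_j}r_n\le2^{-j}.\tag{4.5}$$

Fix $k\geq1$ so large that (4.5) holds for all $j\ge l:=j_k$. Write $x_n=x_n^k$ and $\beta=\|Z\|_2$, and put

$$u_l=x^k,\qquad u_j=R_ju_{j-1}\quad(j>l).$$

By Lemma 6,

$$u_j=(U_{\lambda_l\cdots\lambda_{j-1}}g)(\xi_j\cdot\omega)\in M_j.$$

By (4.1), there are numbers $\eta_k\to0$, depending only on $g$, such that

$$\|u_j-g(\xi_j\cdot\omega)\|_2\le\eta_k\quad(j\ge l).\tag{4.6}$$

Since $R_j$ is the projection onto a cone, we have $\|u_j\|_2\le\beta$ and

$$\|u_{j-1}-u_j\|_2^2=\|u_{j-1}\|_2^2-\|u_j\|_2^2\le\min\{\beta^2,2\beta\eta_k\}\quad(j>l).\tag{4.7}$$

We shall show that $\{x_n\}$ follows the polygonal line through $u_l,u_{l+1},\dots$. Put $A^j=\sum_{i=1}^j\varepsilon_i(I-R_i)$. Suppose that $y+rA^jy=z$ and $\|y\|_2\le\beta$. Then $y=J_r(z+r(A-A^j)y)$. Since $\|y-R_iy\|_2\le\|y\|_2$ and $\sum_{i>j}\varepsilon_i\le2\varepsilon_{j+1}$, it follows that

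$$\|J_rz-y\|_2\le2r\varepsilon_{j+1}\beta.\tag{4.8}$$

As $A^lu_l=0$, (4.8) gives $\|x_{n+1}-u_l\|_2\le\|x_n-u_l\|_2+2r_n\varepsilon_{l+1}\beta$. Hence, by (4.5),

$$\|x_n-u_l\|_2\le2\cdot2^{-l}\beta\quad(0\le n\le N_l).$$

Now let $j>l$. Each point $y$ of the segment $[u_{j-1},u_j]$ lies in $M_{j-1}$ and satisfies $R_jy=u_j$. So $A^jy=\varepsilon_j(y-u_j)$ on this segment. For $N_{j-1}\le n\le N_j$, define

$$z_n=u_j+t_n(u_{j-1}-u_j),\qquad t_{N_{j-1}}=1,\qquad t_{n+1}=t_n\Big(\alpha_n+\frac{1-\alpha_n}{1+r_n\varepsilon_j}\Big).$$

The point $y_n=u_j+t_n(1+r_n\varepsilon_j)^{-1}(u_{j-1}-u_j)$ satisfies

$$y_n+r_nA^jy_n=z_n,\qquad z_{n+1}=\alpha_nz_n+(1-\alpha_n)y_n.$$

Thus (4.8) gives $\|x_{n+1}-z_{n+1}\|_2\le\|x_n-z_n\|_2+2r_n\varepsilon_{j+1}\beta$. By (4.5) and (4.7), we obtain

$$\|x_n-z_n\|_2\le\|x_{N_{j-1}}-u_{j-1}\|_2+2\cdot2^{-j}\beta\quad(N_{j-1}\le n\le N_j)$$

and

$$\|x_{N_j}-u_j\|_2\le\|x_{N_{j-1}}-u_{j-1}\|_2+3\cdot2^{-j}\beta .$$

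By induction, every $x_n$ is within $5\cdot2^{-l}\beta$ of the polygonal line. Together with (4.6) and (4.7), this gives

$$\sup_n\inf_j\|x^k_n-g(\xi_j\cdot\omega)\|_2\le5\cdot2^{-j_k}\beta+\sqrt{2\beta\eta_k}+\eta_k.$$

The right-hand side tends to $0$ as $k\to\infty$. All functions on the left are bounded by $\sup|g|$. So, by (R1), the left-hand side also tends to $0$ when the norm of $X$ is used. Each $g(\xi_j\cdot\omega)$ has the law of $Z$, and (4.3) follows.

Finally, by (2.3), $w(x^k)$ minimizes the function $c\mapsto\lim_n\|x^k_n-c\|_X$. By (4.3), these functions converge uniformly to $c\mapsto\|Z-c\|_X$. This function is continuous, tends to infinity with $|c|$, and has the unique minimizer $PZ$. Therefore $w(x^k)\to PZ$. $\square$

Every boundedly supported law on $\mathbb R$ is the law of $g(\omega_0)$ for a bounded nondecreasing $g$. So Theorem 7 applies to all such laws.

## 5. OPTIMALITY OF THE ESTIMATES

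In this section, we show that no estimate in Theorem 4 can be improved. In $L^p(\gamma)$, the projection $PZ$ of $Z$ onto the constants is the unique zero of the strictly decreasing function $c\mapsto\mathbb E\psi(Z-c)$.

**Theorem 8.** *Let $1<p<\infty$, $p\ne2$, and $E=L^p(\gamma)$. Let $A=I-T$ and the parameters be as in Theorem 7. Then the following hold.*

*(i) The triples $(v(x),w(x),\operatorname{dist}(x,F))$ with $x\in E\setminus F$ are exactly the triples $(v,w,\varrho)\in\mathbb R^3$ with $|v-w|<\kappa_p\varrho$.*

*(ii) $\displaystyle\sup_{x\notin F}\frac{\lim_n\|x_n-v(x)\|}{\operatorname{dist}(x,F)}=C_p$.*

*(iii) For every sufficiently small $\tau>0$, there are $x,y\in E$ of norm at most $2$ with $\|x-y\|\le3\tau^{1/\theta_p}$ and $|w(x)-w(y)|\ge\tau/2$.*

*Proof.* (i) Put

$$Q(x)=\frac{v(x)-w(x)}{\operatorname{dist}(x,F)}\quad(x\notin F).$$

By Theorem 2 and (3.2), $|Q(x)|<\kappa_p$. By Lemma 3, there is a two-valued $Z$ with $PZ=0$, $\|Z\|=1$ and $\mathbb EZ=\kappa_p$. Applying Theorem 7 to the laws of $Z$ and $-Z$, we see that $\sup Q=\kappa_p$ and $\inf Q=-\kappa_p$.

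The function $Q$ is continuous, by (3.4) and the nonexpansiveness of $v$. Its domain, the complement of a line in $E$, is connected. Hence $Q$ takes every value in $(-\kappa_p,\kappa_p)$.

By Theorem 7(a), replacing $x$ by $tx+c$ with $t>0$ replaces $x_n$ by $tx_n+c$. It therefore replaces the triple $(v,w,\varrho)$ by $(tv+c,tw+c,t\varrho)$. This proves (i).

(ii) The supremum is at most $C_p$ by (3.3). For nonconstant $Z=g(\omega_0)$ as in Theorem 7, we have $\operatorname{dist}(x^k,F)\le\|Z\|$ and

$$\lim_k\lim_n\|x^k_n-v(x^k)\|=\|Z-\mathbb EZ\|.$$

The supremum of $\|Z-\mathbb EZ\|/\|Z\|$ over bounded nonconstant $Z$ is $C_p$, by the optimality of (2.4).

(iii) Let $0<\tau<1/3$. Suppose first that $p>2$, and put $M=\tau^{1-p/2}>1$. Let $Z$ take each of the values $\pm M$ with probability $M^{-p}/2$, and the value $0$ otherwise. Put $Z'=Z+3\tau1_{\{Z\ne0\}}$. Then $\|Z'-Z\|=3\tau^{p/2}$ and

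$$\mathbb E\psi(Z'-\tau)\ge\frac{\psi(M+2\tau)-\psi(M-2\tau)}{2M^p}-\tau^{p-1}\ge\frac{\tau}{M^2}-\tau^{p-1}=0.$$

Suppose next that $p<2$, and put $m=\tau^{2-p}$. Let $Z$ take each of the values $\pm1$ with probability $(1-m)/2$, and the value $0$ otherwise. Put $Z'=Z+2\tau1_{\{Z=0\}}$. Then $\|Z'-Z\|=2\tau^{2/p}$ and

$$\mathbb E\psi(Z'-\tau)\ge m\tau^{p-1}-\frac{(1+\tau)^{p-1}-(1-\tau)^{p-1}}2\ge m\tau^{p-1}-\tau=0.$$

In both cases, $\|Z\|\le1$, $PZ=0$ and $PZ'\ge\tau$, and $Z'$ is an increasing function of $Z$. So we may write $Z=g(\omega_0)$ and $Z'=h(\omega_0)$ with bounded nondecreasing $g$ and $h$. By Theorem 7, $x=g(\omega_k)$ and $y=h(\omega_k)$ have the required properties when $k$ is large. $\square$

The example can be moved to other $L^p$ spaces. Let $z\in L^p(\mu)$ be a unit vector such that $\nu=|z|^p\mu$ is nonatomic. Then there is a measurable mapping $\Gamma$ into $\Omega$ whose law under $\nu$ is $\gamma$. Define $\iota:L^p(\gamma)\to L^p(\mu)$ and $\Lambda:L^p(\mu)\to L^p(\gamma)$ by

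$$\iota f=z\cdot(f\circ\Gamma),\qquad(\Lambda y)\circ\Gamma=\mathbb E_\nu[\,y/z\mid\Gamma\,].$$

Then $\iota$ is a linear isometry, $\iota1=z$, $\|\Lambda\|\le1$ and $\Lambda\iota=I$. For $w\in L^p(\mu)$, the mapping

$$T'y=w+\iota T\Lambda(y-w)\tag{5.1}$$

is nonexpansive on $L^p(\mu)$, and its fixed point set is the line $w+\mathbb Rz$. The resolvents of $I-T'$ satisfy $J'_r(w+\iota f)=w+\iota J_rf$. So the isometry $f\mapsto w+\iota f$ carries the orbits of (1.2), the zero set and both limits for $I-T$ to those for $I-T'$.

We can now prove our main result.

**Theorem 9.** *Let $1<p<\infty$ with $p\ne2$, and let $\{\alpha_n\}$ and $\{r_n\}$ satisfy (1.3). For $v,w\in L^p[0,1]$ and $\varrho>0$, the following are equivalent.*

*(i) There are an accretive operator $A$ in $L^p[0,1]$ with $F=A^{-1}0\ne\emptyset$, a closed convex set $C$ satisfying (1.1), and $x\in C$ with $\operatorname{dist}(x,F)=\varrho$, such that the sequence (1.2) satisfies $x_n\rightharpoonup v$ and $Px_n\to w$.*

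*(ii) Statement (i) holds with $C=L^p[0,1]$ and $A=I-T'$, where $T'$ is a nonexpansive mapping of $L^p[0,1]$ whose fixed point set is a line.*

*(iii) $\|v-w\|<\kappa_p\varrho$.*

*Proof.* Clearly (ii) implies (i). By (3.2) and Theorem 2, (i) implies (iii).

Assume (iii). Choose a unit vector $z$ with $v-w=\|v-w\|z$, and take $\bar r_n=r_n$ in Theorem 7. By Theorem 8(i), some $f\in L^p(\gamma)$ produces the triple $(\|v-w\|,0,\varrho)$. Then (ii) holds for the mapping (5.1) and the point $x=w+\iota f$. $\square$

The same arguments identify the spaces, in two classes, for which the two limits always agree.

**Corollary 10.** *Let $\mu$ be $\sigma$-finite and $1<p<\infty$, and fix parameters satisfying (1.3). Then $v(x)=w(x)$ for all $A$, $C$ and $x$ as in Theorem 1 in $L^p(\mu)$ if and only if $p=2$ or $\mu$ is purely atomic. In every other case, the constants $\kappa_p$ and $C_p$ and the exponent $\theta_p$ in Theorem 4 are best possible in $L^p(\mu)$, even for m-accretive operators.*

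*Proof.* If $p=2$ or $\mu$ is purely atomic, then $L^p(\mu)$ satisfies Opial's condition. Otherwise choose a unit vector $z$ supported in the nonatomic part of $\mu$. Apply Theorem 8 and (5.1), noting that $a(x)\le\operatorname{dist}(x,F)$. $\square$

**Corollary 11.** *Let $X$ be a uniformly convex rearrangement invariant space on $[0,1]$ with a Fréchet differentiable norm, and fix parameters satisfying (1.3). Then $v(x)=w(x)$ for every m-accretive operator in $X$ with a zero and every $x\in X$ if and only if $X$ is isometric to $L^2[0,1]$.*

*Proof.* Only the necessity needs proof. Normalize $\|1\|=1$ and identify $[0,1]$ with $(\Omega,\gamma)$ by a measure isomorphism. If the limits always agree, Theorem 7 gives $PZ=\mathbb EZ$ for every bounded $Z$. Thus $\|Z-\mathbb EZ\|_X\le\|Z\|_X$ for bounded $Z$, and by density for all $Z\in X$. So $I-\mathbb E$ is a projection of norm one onto a hyperplane. By a theorem of Kalton and Randrianantoanina [14], a separable real rearrangement invariant space on $[0,1]$ with such a projection is isometric to $L^2[0,1]$. $\square$

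**Remark 12.** The growth bound in Theorem 7 cannot be omitted. Let $A$ be any m-accretive operator with a zero in $L^p[0,1]$, $1<p<\infty$. Then $J_tx$ converges strongly to a zero as $t\to\infty$, for every $x$ [15, Theorem 2]. Take $\alpha_n=0$ and a dense sequence $\{y^i\}$. Choose $r_n\ge1$ successively so that the orbits of these points satisfy $\operatorname{dist}(y^i_{n+1},F)\le1/(n+1)$ for $i\le n$. By (2.2), $a(x)=0$ for every $x$. Hence $v=w$ for these parameters.
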